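# A DIRECT PROOF OF NEWEY'S UNIFORM CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

CONSISTENCY ARGUMENTS for extremum estimators usually require a random criterion function to be uniformly close to a nonrandom target. Newey (1991, Theorem 2.1) identified when this happens. For a compact parameter space and an equicontinuous sequence of targets, uniform convergence in probability is equivalent to pointwise convergence together with stochastic equicontinuity. This note proves that theorem with one triangle inequality for each direction and no lemma. As in the original, no metric is assumed, and the random functions need not be continuous or measurable.

The earlier elementary proofs work with the centered criterion, and split its supremum into a maximum over a grid and a global oscillation. Since Newey's condition concerns the uncentered criterion, his proof also needs a lemma that transfers the condition back and forth. Here pointwise convergence is applied on a single neighborhood, before compactness is used. The resulting bound is the same for every neighborhood, so it passes unchanged to the whole space. The transfer lemma, the grid maximum, and the global oscillation all drop out.

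The gain is modest, because the original proof is already short. The argument below is simpler than any proof of the full theorem that I know, but it rearranges the classical ingredients and introduces no new principle. For a centered criterion on a metric space, the proof of Andrews (1992) is about as short.

Section 2 states the theorem and compares the proofs. Section 3 gives a different argument, which uses no finite cover and weakens compactness to countable compactness. Section 4 uses examples to explain the steps that remain.

## 2. UNIFORM CONVERGENCE ON A COMPACT SPACE

Let $\Theta$ be a topological space. For each $n$, let $\hat Q_n$ be a random real function on $\Theta$ and $\bar Q_n$ a nonrandom one, and put

$$S_n=\sup_{t\in\Theta}|\hat Q_n(t)-\bar Q_n(t)|.$$

Uniform convergence in probability means $S_n=o_p(1)$. The sequence $\{\bar Q_n\}$ is *equicontinuous* if, for every $\varepsilon>0$, each $\theta$ has an open neighborhood on which $|\bar Q_n(t)-\bar Q_n(\theta)|\le\varepsilon$ for all $n$.

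Throughout, $\Pr$ is outer probability. A statement holds *with probability approaching one* (w.p.a.1) if the outer probability that it fails tends to zero. Since $\Pr$ is subadditive, finitely many statements that each hold w.p.a.1 also hold together w.p.a.1.

Newey's conditions are as follows.

**ASSUMPTION 1 (Compactness):** *Every open cover of $\Theta$ has a finite subcover.*

**ASSUMPTION 2 (Pointwise Convergence):** *$\hat Q_n(\theta)-\bar Q_n(\theta)=o_p(1)$ at every fixed $\theta$.*

**ASSUMPTION 3 (Stochastic Equicontinuity):** *Given $\varepsilon,\eta>0$, one can find random $\Delta_n\in[0,\infty]$, an integer $n_0$, and an open neighborhood $N_\theta$ of each $\theta$, such that for $n\ge n_0$ one has $\Pr(\Delta_n>\varepsilon)<\eta$ and*

$$\sup_{t\in N_\theta}|\hat Q_n(t)-\hat Q_n(\theta)|\le\Delta_n\qquad(\theta\in\Theta).\tag{2.1}$$

The neighborhoods are nonrandom and do not depend on $n$, and (2.1) holds at every outcome.¹

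**THEOREM 2.1 (Newey):** *Let Assumption 1 hold and let $\{\bar Q_n\}$ be equicontinuous. Then Assumptions 2 and 3 together are necessary and sufficient for $S_n=o_p(1)$.*

The Appendix contains the proof. To see the idea, place the four numbers

$$\hat Q_n(t),\qquad \hat Q_n(\theta),\qquad \bar Q_n(\theta),\qquad \bar Q_n(t)$$

at successive corners of a quadrilateral. Each side is at most the sum of the other three. Bounding the side from $\hat Q_n(t)$ to $\bar Q_n(t)$ gives sufficiency. Bounding the side from $\hat Q_n(t)$ to $\hat Q_n(\theta)$ gives necessity.

Newey establishes four implications. His Lemma A.1 carries Assumption 3 from $\hat Q_n$ to $\hat Q_n-\bar Q_n$ and back, and he then proves both halves of the theorem for the difference. Three new dominating sequences are constructed along the way. The present proof establishes only the two implications asserted. It constructs a single dominating sequence, the one whose existence is the conclusion of the necessity half.

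Andrews (1992, Theorem 1) and Davidson (1994, Theorem 21.9) give the grid argument for a centered function on a totally bounded metric space, with stochastic equicontinuity defined by a modulus of continuity.² To obtain Theorem 2.1 from that version, even for metric $\Theta$, one must still center and must convert the $N_\theta$ into balls of a common radius. Another route, discussed by Newey, goes through tightness and weak convergence and so rests on deeper results. Both routes remain in use for Lipschitz special cases: see Chen and Wu (2026, Lemma F.8) for the first and Montanari and Wang (2026, Lemma A.3) for the second.

The devices used here are old. The three-term inequality is the usual one for the nonrandom result in Rudin (1976, Exercise 7.16). Proving a probability statement on each neighborhood and only then taking a finite subcover is the order followed by Wald (1949) and Andrews (1987), who obtain their local statements from laws of large numbers.

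¹ Newey writes $|\Delta_n|$ in the probability bound, so nothing is lost by taking $\Delta_n\ge0$. As in his necessity proof, $\Delta_n$ may be infinite or nonmeasurable. If a measurable choice is wanted in the necessity proof below, take measurable $E_n\supset\{S_n>\varepsilon/4\}$ with $\Pr(E_n)\to0$, and let $\Delta_n$ be $\infty$ on $E_n$ and $\varepsilon$ elsewhere.

² These two proofs, and the arguments of Wald, Andrews (1987), and Grothendieck mentioned in this note, are described from memory.

## 3. UNIFORM CONVERGENCE WITHOUT A FINITE COVER

The finite subcover can itself be avoided. Call $\Theta$ *countably compact* if every sequence in it has a cluster point, that is, a point each of whose neighborhoods contains infinitely many terms. Compact spaces and sequentially compact spaces both have this property.

**THEOREM 3.1:** *Let $\Theta$ be countably compact and let $\{\bar Q_n\}$ be equicontinuous. Then Assumptions 2 and 3 together are necessary and sufficient for $S_n=o_p(1)$.*

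If uniform convergence failed, one could repeatedly find a sample path whose error is small at all points chosen so far and large at a new point. Stochastic equicontinuity prevents these points from clustering. This gives an independent proof of sufficiency in Theorem 2.1. It uses recursion and contradiction, so it is not offered as the simpler of the two. The added generality matters only for nonmetrizable $\Theta$.

Choosing functions and points alternately is a classical device, as in Grothendieck (1952). For nonrandom continuous functions, Iséki (1957) and Bagley (1960) pass from local to uniform convergence under the still weaker condition of pseudocompactness.

## 4. EXAMPLES

The proof of Theorem 2.1 uses equicontinuity of the targets, compactness, the common bound $\Delta_n$, and a finite union bound. The following standard examples show why each appears. They do not establish that no shorter proof exists. Let

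$$f_n(t)=\max\{0,\,1-|nt-1|\},\qquad 0\le t\le1.$$

Then $f_n(0)=0$, $f_n(1/n)=1$, and $f_n(t)=0$ for $t\ge2/n$, so $f_n\to0$ pointwise.

Equicontinuity of the targets is needed in both directions. On $[0,1]$, the choice $\hat Q_n=0$, $\bar Q_n=f_n$ satisfies Assumptions 1–3 but has $S_n=1$. The choice $\hat Q_n=\bar Q_n=f_n$ has $S_n=0$ but violates Assumption 3 at $\theta=0$.

Some form of compactness is needed. On $(0,1]$, take $\hat Q_n=f_n$ and $\bar Q_n=0$. Each point has a neighborhood on which all but finitely many $f_n$ vanish, so Assumption 3 holds with $\Delta_n=\varepsilon$. Assumption 2 also holds, yet $S_n=1$.

The bound $\Delta_n$ must be common to all neighborhoods. On $[0,1]$, take $\bar Q_n=0$ and $\hat Q_n(t)=1(t=\xi)$, with $\xi$ uniformly distributed. Assumption 2 holds. Within distance $\eta/4$ of $\theta$, the oscillation of $\hat Q_n$ is at most $1(|\xi-\theta|<\eta/4)$, which is nonzero with probability less than $\eta$. Nevertheless $S_n=1$. Pötscher and Prucha (1994) compare equicontinuity concepts for random functions in detail.

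Finally, if $\Theta$ is finite and discrete, Assumption 3 holds with $N_\theta=\{\theta\}$ and $\Delta_n=0$. Sufficiency then says that a maximum of finitely many $o_p(1)$ terms is $o_p(1)$. Thus the step supplied by the union bound is itself a special case of the theorem.

## APPENDIX

**PROOF OF THEOREM 2.1:** Fix $\varepsilon,\eta>0$. By equicontinuity, each $\theta$ has an open neighborhood $V_\theta$ on which $|\bar Q_n(t)-\bar Q_n(\theta)|\le\varepsilon/2$ for all $n$.

*Sufficiency.* Take $\Delta_n$, $n_0$, and $N_\theta$ from Assumption 3. For $n\ge n_0$ and $t\in N_\theta\cap V_\theta$,

$$|\hat Q_n(t)-\bar Q_n(t)|\le\Delta_n+|\hat Q_n(\theta)-\bar Q_n(\theta)|+\varepsilon/2.$$

By Assumption 2, it follows that w.p.a.1 $|\hat Q_n-\bar Q_n|\le\Delta_n+\varepsilon$ throughout $N_\theta\cap V_\theta$. Finitely many of these sets cover $\Theta$, so $S_n\le\Delta_n+\varepsilon$ w.p.a.1. Hence $\Pr(S_n>2\varepsilon)\le\Pr(\Delta_n>\varepsilon)+o(1)\le\eta+o(1)$. Since $\varepsilon$ and $\eta$ are arbitrary, $S_n=o_p(1)$.

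*Necessity.* Assumption 2 is immediate. For $t\in V_\theta$,

$$|\hat Q_n(t)-\hat Q_n(\theta)|\le S_n+\varepsilon/2+S_n.$$

So Assumption 3 holds with $N_\theta=V_\theta$ and $\Delta_n=2S_n+\varepsilon/2$, because $\Pr(\Delta_n>\varepsilon)=\Pr(S_n>\varepsilon/4)\to0$. *Q.E.D.*

**PROOF OF THEOREM 3.1:** The necessity argument above did not use compactness. For sufficiency, fix $\varepsilon,\eta>0$, take $V_\theta$ as above, and take $\Delta_n$, $n_0$, and $N_\theta$ from Assumption 3. Write $U_\theta=N_\theta\cap V_\theta$ and $R_n=\hat Q_n-\bar Q_n$. Whenever $n\ge n_0$ and $\Delta_n\le\varepsilon$, the function $R_n$ stays within $3\varepsilon/2$ of $R_n(\theta)$ on $U_\theta$, so

$$|R_n(s)-R_n(t)|\le3\varepsilon\qquad(s,t\in U_\theta,\ \theta\in\Theta).\tag{A.1}$$

Let $A_n=\{S_n>4\varepsilon,\ \Delta_n\le\varepsilon\}$. Since $\Pr(S_n>4\varepsilon)\le\Pr(A_n)+\eta$ for $n\ge n_0$, it is enough to show that $\Pr(A_n)\to0$.

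Suppose not, and choose nonrandom points $t_1,t_2,\ldots$ recursively. Given $t_1,\ldots,t_{k-1}$, Assumption 2 shows that w.p.a.1 $|R_n(t_j)|\le\varepsilon$ for all $j<k$. Because $\limsup_n\Pr(A_n)>0$, these inequalities hold at some outcome in some $A_n$ with $n\ge n_0$. Fix that $n$ and that outcome, and choose $t_k$ with $|R_n(t_k)|>4\varepsilon$ there.

By (A.1), no $U_\theta$ contains both $t_k$ and an earlier $t_j$. Each $U_\theta$ therefore contains at most one term of the sequence, so the sequence has no cluster point. This contradicts countable compactness. *Q.E.D.*
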